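# When Is Objective Perturbation Optimal? Private Linearized Subproblems over a Fixed Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentially private inexact ADMM of Ryu and Kim adds Laplace noise to the objective of a linearized subproblem, and the noise ignores the feasible set. We ask for which feasible sets this is optimal, up to a constant factor, among all $\bar\epsilon$-differentially private solvers. For linear subproblems over 0/1 polytopes we give a complete, dimension-free answer. If $\kappa$ is the Laplace width of the polytope divided by the logarithm of its number of vertices, the suboptimality factor lies between $\kappa/4$ and $O(\kappa\log(2+\kappa))$. For any proximal weight and any polytope whose edges change at most $k$ coordinates, objective perturbation matches every private solver once its budget is multiplied by $O(\sqrt k)$, and this order is sharp. The same bound holds with $k=M+1$ under $M$ separable convex constraints. As a consequence, the optimal error for private minimum spanning trees on every graph is $\Theta(\log(\text{number of spanning trees})/\bar\epsilon)$, and Laplace noise attains it.

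## I. Introduction

In this work we study the optimality of the privacy mechanism in the federated learning algorithm of Ryu and Kim [1]. In each local update, an agent minimizes a linearized loss plus a quadratic term over a compact convex set $\mathcal W$. Differential privacy (DP) comes from a random linear term with independent Laplace coefficients. Ryu and Kim report that this *objective perturbation* is more accurate than the output perturbation of [2].

Their mechanism uses the same noise for every $\mathcal W$, although a solver could exploit the shape of $\mathcal W$. We therefore ask:

> *For which feasible sets can no private solver of the subproblem do much better than Laplace objective perturbation?*

The answer depends on the set. On a diagonal of the $d$-dimensional cube, objective perturbation is worse than necessary by a factor of order $\sqrt d$. On the spanning tree polytope of any graph, we show that it loses only a constant factor.

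**Related Work.** Objective perturbation was introduced in [3] and extended to constrained problems in [4]. Talwar et al. [5] bound the error of its Gaussian version by the Gaussian width of the feasible set. For releasing the data vector itself, Laplace-type noise is optimal in several senses [6], [7], although exact universal optimality fails beyond a single count [8]. Hardt and Talwar [9] study the geometry of releasing linear queries. These results do not settle our question, because a good feasible point can be much cheaper to release than the objective.

The closest work concerns graphs whose edge weights are private under $\ell_1$ adjacency. Sealfon [10] analyzes Laplace noise for paths, spanning trees, and matchings, with lower bounds on worst-case graphs. Hladík and Tětek [11] prove that for spanning trees it is optimal on every graph up to logarithmic factors. We remove those factors and treat all 0/1 polytopes. We know of no earlier characterization of this kind.

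Our proofs borrow four tools: bounding the correlation between a private output and a random input, as in [12]; Lipschitz extension of output densities [13]; Slepian's Gaussian interpolation (see [14]); and a counting inequality of Barvinok and Samorodnitsky [15].

**Contributions.** We establish the following.

- Optimality up to a factor $O(\sqrt k)$ in the budget, near every input and for every proximal weight, when edges change at most $k$ coordinates or there are $k-1$ separable constraints (Theorem 1)
- A necessary and sufficient condition for constant-factor optimality on 0/1 polytopes (Theorem 2)
- The exact order $\sqrt k$ of the worst suboptimality over the faces and coordinate rescalings of any polytope (Corollary 1)
- The optimal error, up to absolute constants, for every matroid (Corollary 2)

**Organization and Notation.** Section II defines the problem, Section III states the results, and Section IV gives examples. Longer proofs are in the appendices.

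We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants. The vector $\xi\in\mathbb R^d$ has independent coordinates with density $\frac12e^{-|x|}$, and $g$ is a standard Gaussian vector.

## II. Preliminaries

**Linearized Subproblem.** Given the current iterate $z^e$, the global model $w$, and the multiplier $\lambda$, a noiseless local update in [1] solves
$$
\min_{z\in\mathcal W}\ \langle f'(z^e),z\rangle+\frac1{2\eta}\|z-z^e\|^2+\frac\rho2\Big\|w-z+\frac{\lambda}{\rho}\Big\|^2 .
$$
Put $\mu:=\rho+1/\eta$ and $a:=z^e/\eta+\rho w+\lambda-f'(z^e)$. The update is equivalent to
$$
h(a):=\max_{z\in\mathcal W}\Big\{\langle a,z\rangle-\frac\mu2\|z\|^2\Big\}. \tag{1}
$$
The data enter only through $a$. We allow any proximal weight $\mu\ge0$ and fix a measurable maximizer $z(a)$. The function $h$ is convex and Lipschitz, and $z(a)$ is a subgradient of $h$ at $a$. The error of a point $z\in\mathcal W$ is
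$$
r(a,z):=h(a)-\langle a,z\rangle+\frac\mu2\|z\|^2\ \ge0 .
$$

**Private Solvers.** Let $\Delta$ bound the $\ell_1$ sensitivity of $f'$. We take $\Delta$ to be a public constant, whereas [1] computes it from the dataset. The competitors are all solvers whose privacy, like that of objective perturbation, follows from this bound alone.

**Definition 1.** A randomized map $\mathcal A:\mathbb R^d\to\mathcal W$ is an $\bar\epsilon$-DP solver if $\mathbb P(\mathcal A(a)\in S)\le e^{\bar\epsilon}\,\mathbb P(\mathcal A(a')\in S)$ for all Borel sets $S$ whenever $\|a-a'\|_1\le\Delta$.

Throughout, $0<\bar\epsilon\le1$ and $b:=\Delta/\bar\epsilon$. Objective perturbation returns $z(a+b\xi)$, which is $\bar\epsilon$-DP by post-processing. We compare
$$
\mathrm{Obj}:=\sup_a\mathbb E\,r\big(a,z(a+b\xi)\big),\qquad
\mathrm{Opt}:=\inf_{\mathcal A}\sup_a\mathbb E\,r\big(a,\mathcal A(a)\big).
$$
The infimum is over all $\bar\epsilon$-DP solvers. They may depend on $\mathcal W$ and $\mu$ and need not be efficient.

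**Laplace Width.** For a compact set $T$, let $\Lambda(T):=\mathbb E\max_{v\in T}\langle\xi,v\rangle$.

Each $\xi_i$ has the law of $\sqrt{2E_i}\,g_i$, where $E_i$ is an independent standard exponential variable. Since $\mathbb E\sqrt{2E_i}=\sqrt{\pi/2}$, Jensen's inequality gives
$$
\mathbb E\,\phi\big(\sqrt{\pi/2}\,g\big)\le\mathbb E\,\phi(\xi)\quad\text{for every convex }\phi. \tag{2}
$$

## III. Optimality of Objective Perturbation

All lower bounds on $\mathrm{Opt}$ start from the following lemma. On a random input, a private solver essentially does no better than an exact solver whose estimate of each coordinate barely moves.

**Lemma 1.** *Let $\mathcal A$ be an $\bar\epsilon$-DP solver, and let $a=a_0+\sigma\xi$ with $a_0\in\mathbb R^d$ and $0<\sigma\le b/4$. There is a random vector $X$ with $\mathbb EX=0$ and $\|X\|_\infty\le6\sigma^2/b$ such that*
$$
\mathbb E\,r(a,\mathcal A(a))\ge\tfrac13\big[\mathbb Eh(a_0+\sigma\xi)-\mathbb Eh(a_0+X)\big]. \tag{3}
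$$

*Proof.* See Appendix A.

The coordinates of $X$ are small, but they can be strongly dependent. We control the last term of (3) through the curvature of $h$ in Section III-A, and through the choice of $a_0$ in Section III-B.

### A. Analysis for Sparse Edges and Separable Constraints

**Assumption 1.** For some $k\ge1$ and every $v\in[-1,1]^d$, we have $v^\top(\nabla^2h)v\le k\operatorname{tr}\nabla^2h$ in the sense of distributions.

**Proposition 1.** *Assumption 1 holds for every $\mu\ge0$ in each of the following cases.*

*(i) $\mathcal W$ is a polytope whose adjacent vertices differ in at most $k$ coordinates.*

*(ii) $\mathcal W$ is the subset of a box defined by $M$ inequalities $\sum_i\varphi_{mi}(z_i)\le0$, where each $\varphi_{mi}:\mathbb R\to\mathbb R$ is convex, and $k=M+1$.*

*Proof.* See Appendix B.

Under this assumption, independent noise dominates any bounded noise, whatever its dependence structure.

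**Lemma 2.** *Suppose that Assumption 1 holds, $\mathbb EX=0$, and $\|X\|_\infty\le\theta$. Then for every $a_0$,*
$$
\mathbb Eh(a_0+X)\le\mathbb Eh(a_0+2\sqrt k\,\theta\,\xi).
$$

*Proof.* See Appendix C.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\sigma:=b/(24\sqrt k)$. For every $\bar\epsilon$-DP solver $\mathcal A$ and every $a_0$, with $a=a_0+\sigma\xi$,*
$$
\mathbb E\,r(a,\mathcal A(a))\ \ge\ \mathbb E\,r\Big(a_0,\ z\Big(a_0+\frac{b}{288\sqrt k}\,\xi\Big)\Big). \tag{4}
$$
*Moreover, $\mathrm{Obj}\le Ck\cdot\mathrm{Opt}$ for every $\mu\ge0$. For $\mu=0$,*
$$
\mathrm{Obj}\le b\Lambda(\mathcal W)\le144\sqrt k\cdot\mathrm{Opt}. \tag{5}
$$

*Proof.* See Appendix D.

The right-hand side of (4) is the error of objective perturbation with budget $288\sqrt k\,\bar\epsilon$. The comparison thus holds near every input, even against a solver designed for that neighborhood. We have not optimized the constants.

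Symmetry can replace Assumption 1 in the worst-case comparison.

**Proposition 2.** *If $\mathcal W$ is invariant under changing the sign of any coordinate, then $\mathrm{Obj}\le C\cdot\mathrm{Opt}$ for every $\mu\ge0$.*

*Proof.* See Appendix D.

### B. Analysis for 0/1 Polytopes

Sparse edges are not necessary for worst-case optimality. For 0/1 polytopes, one number decides the question.

**Theorem 2.** *Let $\mathcal W=\operatorname{conv}\mathcal V$, where $\mathcal V\subseteq\{0,1\}^d$ and $|\mathcal V|\ge2$. Put $L:=\ln|\mathcal V|$ and $\kappa:=\Lambda(\mathcal V)/L$. Then $\kappa\ge1/2$, and for $\mu=0$,*
$$
\frac{b\kappa L}4\le\mathrm{Obj}\le b\kappa L,\qquad
\frac{c\,bL}{\ln(2+\kappa)}\le\mathrm{Opt}\le bL. \tag{6}
$$
*Consequently,*
$$
\frac\kappa4\le\frac{\mathrm{Obj}}{\mathrm{Opt}}\le C\kappa\ln(2+\kappa). \tag{7}
$$
*For $\mu>0$, each bound in (6) holds up to an additive term $\mu d/2$.*

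*Proof.* See Appendix E.

By (7), objective perturbation is within a constant factor of optimal on a class of 0/1 polytopes **if and only if** $\kappa$ is bounded on the class. The bound $\mathrm{Opt}\le bL$ comes from the exponential mechanism [16]. Hence, if any solver beats objective perturbation by an unbounded factor, the exponential mechanism does too. For fixed $\mu>0$, the additive term is negligible as $\bar\epsilon\to0$.

The two theorems together also give a converse for general polytopes.

**Corollary 1 (Effect of the edges).** *Let $\mu=0$, let $\mathcal P$ be any polytope of positive dimension, and let $k$ be the largest number of coordinates in which two adjacent vertices differ. The supremum of $\mathrm{Obj}/\mathrm{Opt}$ over the sets $\mathcal W=DF$, where $F$ is a face of positive dimension and $D$ is a positive diagonal matrix, lies between $\sqrt k/6$ and $144\sqrt k$. If $\mathcal P$ is a 0/1 polytope, the same holds with $D$ fixed to the identity.*

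*Proof.* Every such set satisfies Proposition 1(i), so (5) gives the upper bound. For the lower bound, take an edge that changes $k$ coordinates and rescale those changes to $\pm1$. Translations and sign changes preserve both errors, so we may assume $\mathcal V=\{0,v\}$, where $v$ has $k$ ones. By (2), $\Lambda(\mathcal V)\ge\sqrt k/2$. Then (7) gives a ratio of at least $\sqrt k/(8\ln2)$. ∎

## IV. Examples

**Model Constraints.** Proposition 1 covers boxes with $k=1$, and the probability simplex and all $\ell_p$ balls, $p\ge1$, with $k=2$. Proposition 2 covers mixed $\ell_{p,q}$ balls. On these sets the local update of [1] is optimal up to an absolute constant, for every dimension and all $\rho,\eta$.

**A Long Segment.** The factor $k$ in Theorem 1 is needed when $\mu>0$. Let $\mathcal W=\{t\mathbf 1:|t|\le R\}\subset\mathbb R^k$. As $R\to\infty$, the error of objective perturbation at $a=0$ tends to $b^2/\mu$.

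Since $z(a)$ depends only on $\sum_ia_i$, perturbing a single coordinate already gives $\bar\epsilon$-DP. Strong concavity gives $r(a,z(a+y))\le(\sum_iy_i)^2/(2k\mu)$, so this solver has error at most $b^2/(k\mu)$.

In the remaining examples $\mu=0$.

**Matroids.** Adjacent vertices of a matroid base polytope differ in exactly two coordinates [17]. Combining (5), (6), and $\kappa\ge1/2$ gives the following.

**Corollary 2.** *For every matroid with $N\ge2$ bases, both $\mathrm{Obj}$ and $\mathrm{Opt}$ are $\Theta(\Delta\ln N/\bar\epsilon)$, with absolute constants.*

For a connected graph, $N$ is the number of spanning trees. This removes the logarithmic gap of [11] under $\ell_1$ adjacency.

**Packing Problems and Tours.** Suppose every $v\in\mathcal V$ has at most $s$ ones. Bounding the maximum by a log-sum-exp and using $\mathbb Ee^{t\xi_i}=1/(1-t^2)$ gives
$$
\Lambda(\mathcal V)\le L/t+\tfrac43st,\qquad 0<t\le\tfrac12. \tag{8}
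$$
If $\mathcal V$ is closed under taking subsets, we may take $s\le\log_2|\mathcal V|$, so $\kappa\le3$. Objective perturbation is therefore optimal up to a constant for matchings and independent sets in every graph, and for every knapsack instance, although these polytopes can have dense edges. For perfect matchings of $K_{n,n}$ and Hamiltonian cycles of $K_n$, (6) and (8) show that both errors are $\Theta(bn\ln n)$.

**Cuts.** Let $\mathcal V$ be the cuts of a connected $\delta$-regular graph on $n$ vertices, so $L=(n-1)\ln2$. Taking $t=1/(2\sqrt\delta)$ in (8) gives $\Lambda(\mathcal V)=O(n\sqrt\delta)$.

For the reverse bound, place the vertices one at a time on the better side. By (2), a vertex with $j$ earlier neighbors gains at least $\sqrt j/2\ge j/(2\sqrt\delta)$ in expectation, so $\Lambda(\mathcal V)\ge n\sqrt\delta/4$. Hence $\kappa=\Theta(\sqrt\delta)$, and constant-factor optimality holds exactly when the degree is bounded.

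## V. Conclusion

We determined the 0/1 polytopes on which Laplace objective perturbation solves the linear subproblem optimally up to a constant. For general polytopes, the sparsity of the edges determines its worst loss over faces and rescalings.

The results concern one subproblem, not the composition of many local updates. For general convex sets, and for large proximal weights, our conditions are only sufficient. We also do not know whether the logarithm in (6) can be removed, which would make the exponential mechanism optimal on every 0/1 polytope.

## References

[1] M. Ryu and K. Kim, "Differentially private federated learning via inexact ADMM with multiple local updates," arXiv:2202.09409, 2022.

[2] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong, "DP-ADMM: ADMM-based distributed learning with differential privacy," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2019.

[3] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, vol. 12, 2011.

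[4] D. Kifer, A. Smith, and A. Thakurta, "Private convex empirical risk minimization and high-dimensional regression," *COLT*, 2012.

[5] K. Talwar, A. Thakurta, and L. Zhang, "Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry," arXiv:1411.5417, 2014.

[6] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

[7] F. Koufogiannis, S. Han, and G. J. Pappas, "Optimality of the Laplace mechanism in differential privacy," arXiv:1504.00065, 2015.

[8] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *FOCS*, 2010.

[9] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[10] A. Sealfon, "Shortest paths and distances with differential privacy," *PODS*, 2016.

[11] R. Hladík and J. Tětek, "Near-universally-optimal differentially private minimum spanning trees," arXiv:2404.15035, 2024.

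[12] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

[13] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, ch. 3. Springer, 1991.

[15] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," *Israel J. Math.*, vol. 158, 2007.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[17] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, "Combinatorial geometries, convex polyhedra, and Schubert cells," *Adv. Math.*, vol. 63, 1987.

## Appendix A. Proof of Lemma 1

*Smoothing the solver.* We need privacy at distances smaller than $\Delta$. Let $p(\cdot|a)$ be the density of $\mathcal A(a)$ with respect to the law $\nu$ of $\mathcal A(0)$. Group privacy gives, for each pair $a,a'$,
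$$
p(z|a')\le e^{\bar\epsilon+\|a-a'\|_1/b}\,p(z|a)\quad\text{for $\nu$-almost every }z.
$$
Define
$$
q(z|a):=\sup_{a'\in\mathbb Q^d}p(z|a')\,e^{-\|a-a'\|_1/b},\qquad Z(a):=\int q(z|a)\,d\nu(z).
$$
For each $a$, we have $q(\cdot|a)\le e^{\bar\epsilon}p(\cdot|a)$ almost everywhere. Letting $a'\to a$ shows that $Z(a)\ge1$. For almost every $z$, the function $\ln q(z|\cdot)$ is finite and $(1/b)$-Lipschitz in $\ell_1$, and hence so is $\ln Z$.

Thus $\hat p:=q/Z$ is a probability density, $\hat p\le3p$, and $\ln\hat p(z|\cdot)$ is $(2/b)$-Lipschitz. Draw $\hat z$ from $\hat p(\cdot|a)$. Since $r\ge0$,
$$
\mathbb E\,r(a,\hat z)\le3\,\mathbb E\,r(a,\mathcal A(a)). \tag{9}
$$

*Bounding the posterior mean.* Put $X:=\sigma\,\mathbb E[\xi\mid\hat z]$, so $\mathbb EX=0$. Given $\hat z$ and all $\xi_j$ with $j\ne i$, the density of $\xi_i$ is proportional to $e^{-|x|+\phi(x)}$, where $\phi$ is $u$-Lipschitz and $u:=2\sigma/b\le1/2$.

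The ratio of this density to $e^{-|x|+ux}$ is nonincreasing. Its mean is therefore at most the mean of the density proportional to $e^{-|x|+ux}$, which is $2u/(1-u^2)\le6\sigma/b$. The lower bound is symmetric. Averaging over the other coordinates gives $\|X\|_\infty\le6\sigma^2/b$.

*Taking expectation.* Conditioning on $\hat z$, we obtain
$$
\mathbb E\Big[\langle a,\hat z\rangle-\frac\mu2\|\hat z\|^2\Big]
=\mathbb E\Big[\langle a_0+X,\hat z\rangle-\frac\mu2\|\hat z\|^2\Big]\le\mathbb Eh(a_0+X).
$$
Together with (9), this proves (3). ∎

## Appendix B. Proof of Proposition 1

Assumption 1 is preserved by locally uniform limits, and hence by finite pointwise limits of convex functions. We may therefore assume $\mu>0$.

*Case (i).* The gradient $\nabla h(a)$ is the projection of $a/\mu$ onto $\mathcal W$. It is Lipschitz and piecewise affine. Almost everywhere $\nabla^2h=P/\mu$, where $P$ is the orthogonal projector onto the direction space of a face.

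If that face has dimension $j$, its direction space is spanned by $j$ edges. It is therefore supported on at most $kj$ coordinates. For $v\in[-1,1]^d$, we get $v^\top Pv\le kj=k\operatorname{tr}P$.

*Case (ii).* As in [1], we replace the constraints by smooth penalties. Let $\varphi_m(z):=\sum_i\varphi_{mi}(z_i)$. Mollifying each term with a symmetric kernel gives a smooth, separable, convex function $\varphi^\ell_m\ge\varphi_m$ with $\varphi_m^\ell\le\varphi_m+1/\ell$ on $\mathcal W$. Write the box as $\prod_i[\alpha_i,\beta_i]$, and set
$$
\psi_\ell(z):=\frac\mu2\|z\|^2+\ell\sum_i\big[(\alpha_i-z_i)_+^3+(z_i-\beta_i)_+^3\big]+\ell\sum_{m=1}^M\big(\varphi_m^\ell(z)\big)_+^3 .
$$
The conjugates $h_\ell:=\psi_\ell^*$ converge pointwise to $h$. Indeed, $h_\ell\ge h-M/\ell^2$. Conversely, for fixed $a$, the maximizers defining $h_\ell(a)$ are bounded and their constraint violations tend to zero, so $\limsup_\ell h_\ell(a)\le h(a)$.

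The Hessian of $\psi_\ell$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $M$. By the Woodbury formula, its inverse $H=\nabla^2h_\ell$ has the form $D-B$, where $D$ is diagonal, $B\succeq0$, and $\operatorname{rank}B\le M$.

Let $S:=\operatorname{diag}(H)\preceq D$ and $Q:=S^{-1/2}HS^{-1/2}$. Then $Q\succ0$ and $\operatorname{tr}Q=d$. Also $x^\top Qx\ge\|x\|^2$ on the kernel of $BS^{-1/2}$, so at least $d-M$ eigenvalues of $Q$ are at least $1$. The largest eigenvalue is thus at most $d-(d-M-1)=M+1$. Consequently, for $v\in[-1,1]^d$,
$$
v^\top Hv\le(M+1)\sum_iH_{ii}v_i^2\le(M+1)\operatorname{tr}H .
$$
Letting $\ell\to\infty$ finishes the proof. ∎

## Appendix C. Proof of Lemma 2

Mollification preserves Assumption 1 and approximates the Lipschitz function $h$ uniformly. We may therefore assume that $h$ is smooth with bounded first and second derivatives.

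Fix $v\in[-1,1]^d$ and $s>0$. Let $Y_t$ be a centered Gaussian vector with covariance $s^2[(1-t)vv^\top+tkI]$, for $t\in[0,1]$. Gaussian integration by parts gives
$$
\frac d{dt}\mathbb Eh(a_0+Y_t)=\frac{s^2}2\,\mathbb E\big[\big(k\operatorname{tr}\nabla^2h-v^\top(\nabla^2h)v\big)(a_0+Y_t)\big]\ge0 .
$$
Hence, for a scalar standard Gaussian variable $g_0$,
$$
\mathbb Eh(a_0+sg_0v)\le\mathbb Eh(a_0+s\sqrt k\,g). \tag{10}
$$

Let $X'$ be an independent copy of $X$, with both independent of $g_0$. The vector $X-X'$ is symmetric and lies in $[-2\theta,2\theta]^d$. Therefore
$$
\begin{aligned}
\mathbb Eh(a_0+X)&\le\mathbb Eh(a_0+X-X')=\mathbb Eh\big(a_0+\operatorname{sign}(g_0)(X-X')\big)\\
&\le\mathbb Eh\big(a_0+\sqrt{\pi/2}\,g_0(X-X')\big)\\
&\le\mathbb Eh\big(a_0+2\theta\sqrt k\,\sqrt{\pi/2}\,g\big)\\
&\le\mathbb Eh(a_0+2\theta\sqrt k\,\xi).
\end{aligned}
$$
The first two inequalities are Jensen's inequality, the second using $\mathbb E|g_0|=\sqrt{2/\pi}$. The third is (10) conditional on $X-X'$, and the last is (2). ∎

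## Appendix D. Proofs of Theorem 1 and Proposition 2

Put $\omega_{a_0}(t):=\mathbb Eh(a_0+t\xi)-h(a_0)$. This function of $t$ is nonnegative, convex, and zero at $t=0$.

*Lower bound for any solver.* For $\sigma=b/(24\sqrt k)$ and $\theta=6\sigma^2/b$, we have $2\sqrt k\,\theta=\sigma/2$. Lemmas 1 and 2 give
$$
\mathbb E\,r(a,\mathcal A(a))\ge\tfrac13\big[\omega_{a_0}(\sigma)-\omega_{a_0}(\sigma/2)\big]\ge\tfrac16\,\omega_{a_0}(\sigma). \tag{11}
$$

*Upper bound for objective perturbation.* For any $y$, the subgradient inequality at $a_0+y$ gives
$$
\begin{aligned}
r(a_0,z(a_0+y))&=h(a_0)-h(a_0+y)+\langle y,z(a_0+y)\rangle\\
&\le h(a_0)-2h(a_0+y)+h(a_0+2y).
\end{aligned}
$$
Taking $y=t\xi$, we obtain
$$
\mathbb E\,r(a_0,z(a_0+t\xi))\le\omega_{a_0}(2t). \tag{12}
$$
For $t=\sigma/12$, the right-hand side is at most $\omega_{a_0}(\sigma)/6$. With (11), this proves (4).

*Comparison at equal budgets.* Let $\Omega(t):=\sup_{a_0}\omega_{a_0}(t)$. We have
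$$
h(a_0+y)-h(a_0)=\max_{z\in\mathcal W}\{\langle y,z\rangle-r(a_0,z)\}.
$$
Also $r(a_0,z)\ge\frac\mu2\|z-z(a_0)\|^2$, while $r(\mu x,z)=\frac\mu2\|z-x\|^2$ for $x\in\mathcal W$. Hence
$$
\Omega(t)=\sup_{x\in\mathcal W}\ \mathbb E\max_{u\in\mathcal W-x}\Big\{t\langle\xi,u\rangle-\frac\mu2\|u\|^2\Big\}. \tag{13}
$$
The set $\mathcal W-x$ is convex and contains $0$. Replacing $u$ by $u/\gamma$ therefore shows that $\Omega(\gamma t)\le\gamma^2\Omega(t)$ for $\gamma\ge1$. By (11) and (12),
$$
\mathrm{Obj}\le\Omega(2b)\le48^2k\,\Omega(\sigma)\le6\cdot48^2k\cdot\mathrm{Opt}.
$$

Next, optimality of $z(a+y)$ gives $r(a,z(a+y))\le\langle y,z(a+y)-z(a)\rangle$. Thus, for every $\mathcal W$ and $\mu$,
$$
\mathrm{Obj}\le b\Lambda(\mathcal W). \tag{14}
$$
If $\mu=0$, then $\omega_0(\sigma)=\sigma\Lambda(\mathcal W)$, and (11) yields (5). This proves Theorem 1. ∎

*Sign-symmetric sets.* The function $h$ is convex and takes the same value at all vertices of $[-\theta,\theta]^d$. Since $\mathbb E|\xi_i|=1$, every $X$ in that cube satisfies
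$$
h(X)\le\mathbb Eh(\theta\operatorname{sign}\xi)\le\mathbb Eh(\theta\xi).
$$
Apply Lemma 1 with $a_0=0$ and $\sigma=b/12$, so that $\theta=\sigma/2$. As in (11), $\mathrm{Opt}\ge\omega_0(\sigma)/6$.

Equations (12) and (13) do not use Assumption 1. Since $\mathcal W-x\subseteq2\mathcal W\subseteq24\mathcal W$, substituting $u=24z$ in (13) gives $\mathrm{Obj}\le\Omega(24\sigma)\le24^2\,\omega_0(\sigma)$. This proves Proposition 2. ∎

## Appendix E. Proof of Theorem 2

We take $\mu=0$ until the last step. Distances between vertices are Hamming distances.

### A. Two lower bounds on the width

Every nonempty $T\subseteq\{0,1\}^d$ satisfies
$$
\Lambda(T)\ge\tfrac12\ln|T|. \tag{15}
$$
This is a Laplace version of a bound in [15], and it gives $\kappa\ge1/2$.

We prove it by induction on $d$, the case $d=0$ being trivial. Split $T$ by its last coordinate into $T_0,T_1\subseteq\{0,1\}^{d-1}$. If one part is empty, the induction hypothesis applies directly. Otherwise put $x_j:=\frac12\ln|T_j|$. Jensen's inequality and the induction hypothesis give
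$$
\begin{aligned}
\Lambda(T)&\ge\mathbb E\max\{x_0,x_1+\xi_d\}=\max\{x_0,x_1\}+\tfrac12e^{-|x_1-x_0|}\\
&\ge\max\{x_0,x_1\}+\tfrac12\ln\big(1+e^{-2|x_1-x_0|}\big)=\tfrac12\ln|T|.
\end{aligned}
$$

Sudakov's inequality [14] states that $\mathbb E\max_{v\in T}\langle g,v\rangle\ge c_0\,\tau\sqrt{\ln|T|}$ if the points of $T$ are pairwise at Euclidean distance at least $\tau$. Here $c_0\in(0,1/2]$ is an absolute constant. By (2), if all Hamming distances in $T$ are at least $s$, then
$$
\Lambda(T)\ge c_0\sqrt{s\ln|T|}. \tag{16}
$$

### B. Lower bound on Opt from one cluster

Suppose that $T\subseteq\mathcal V$ lies within distance $s>0$ of a vertex $u\in\mathcal V$. We claim that
$$
\mathrm{Opt}\ge\frac b{72}\min\Big\{\Lambda(T),\frac{\Lambda(T)^2}s\Big\}. \tag{17}
$$
We may assume $\Lambda(T)>0$. Apply Lemma 1 with
$$
\sigma:=\frac b{12}\min\Big\{1,\frac{\Lambda(T)}s\Big\},\qquad\theta:=\frac{6\sigma^2}b,\qquad a_0:=\theta(2u-\mathbf 1).
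$$
Because the vertices are binary, $\langle a_0,v-u\rangle=-\theta\|v-u\|_1$ for all $v\in\mathcal V$. Thus $u$ remains optimal for $a_0+X$ whenever $\|X\|_\infty\le\theta$, regardless of the vertices outside $T$. It follows that $\mathbb Eh(a_0+X)=\langle a_0,u\rangle$.

On the other hand, maximizing over $T$ alone gives
$$
\mathbb Eh(a_0+\sigma\xi)\ge\langle a_0,u\rangle+\sigma\Lambda(T)-\theta s\ge\langle a_0,u\rangle+\tfrac12\sigma\Lambda(T).
$$
By (3), $\mathrm{Opt}\ge\sigma\Lambda(T)/6$, which is (17).

### C. Finding a hard cluster

Let $n(s)$ be the largest number of vertices in a ball of radius $s$ centered at a vertex.

*Small radii.* Suppose $\ln n(L)\ge L/3$. By (15), the vertices in some ball of radius $L$ have width at least $L/6$. Then (17) gives $\mathrm{Opt}\ge bL/2592$, which suffices. We may therefore assume $\ln n(L)<L/3$.

*Intermediate radii.* Let $s\ge L$, and take a ball of radius $2s$ containing $n(2s)$ vertices. Let $T$ be a maximal subset of those vertices with pairwise distances greater than $s$. Maximality gives $n(2s)\le|T|\,n(s)$.

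Since $s\ge\ln|T|$, inequality (16) implies both $\Lambda(T)\ge c_0\ln|T|$ and $\Lambda(T)^2/(2s)\ge\frac12c_0^2\ln|T|$. Applying (17) with radius $2s$, we obtain
$$
\ln n(2s)-\ln n(s)\le\ln|T|\le\frac{144\,\mathrm{Opt}}{c_0^2\,b}. \tag{18}
$$

*Large radii.* Let $J:=\lceil\log_2(3\kappa^2/c_0^2)\rceil\ge1$ and $s:=2^JL$. Let $T$ be a maximal subset of $\mathcal V$ with pairwise distances greater than $s$. By (16),
$$
\ln|T|\le\frac{\kappa^2L^2}{c_0^2s}\le\frac L3 .
$$
Since $|\mathcal V|\le|T|\,n(2^JL)$, summing (18) over the $J$ doublings gives
$$
L\le\frac L3+\frac L3+\frac{144\,J\cdot\mathrm{Opt}}{c_0^2\,b}.
$$
Thus $\mathrm{Opt}\ge c_0^2\,bL/(432J)$. As $J\le C\ln(2+\kappa)$, this is the lower bound on $\mathrm{Opt}$ in (6).

### D. Upper bound on Opt

Choose $v\in\mathcal V$ with probability proportional to $e^{\langle a,v\rangle/b}$. As $v$ varies, $\langle a-a',v\rangle$ ranges over an interval of length at most $\|a-a'\|_1$. This solver is therefore $\bar\epsilon$-DP.

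Its expected objective equals $b\ln\sum_ve^{\langle a,v\rangle/b}$ minus $b$ times the entropy of the output. This is at least $h(a)-bL$.

### E. Bounds on Obj

The upper bound is (14). For the lower bound, take $a=b\xi'$, where $\xi'$ is an independent copy of $\xi$. The sum $\xi_i+\xi_i'$ has density $\frac14(1+|x|)e^{-|x|}$. Hence, for $x\ge0$,
$$
\mathbb E(\xi_i+\xi_i'-x)_+=\tfrac14(3+x)e^{-x}\le\tfrac34e^{-2x/3}=\mathbb E\big(\tfrac32\xi_i-x\big)_+ .
$$
By symmetry, the inequality between the two expectations also holds for $x<0$. Every Lipschitz convex function on $\mathbb R$ is an affine function plus a nonnegative mixture of hinge functions, so the same inequality holds for all such functions. Replacing one coordinate at a time gives $\mathbb Eh(\xi+\xi')\le\frac32\Lambda(\mathcal V)$.

Let $z\in\mathcal W$ be any function of $\xi+\xi'$. Exchanging $\xi$ and $\xi'$ shows that
$$
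\mathbb E\langle\xi',z\rangle=\tfrac12\,\mathbb E\langle\xi+\xi',z\rangle\le\tfrac34\Lambda(\mathcal V).
$$
Since $\mathbb Eh(a)=b\Lambda(\mathcal V)$, the average error is at least $b\Lambda(\mathcal V)/4$.

### F. Positive proximal weight

Write $r_\mu$ for the error with weight $\mu$, and fix $x\in\mathcal W$. At the input $a+\mu x$, the objective in (1) equals $\langle a,z\rangle-\frac\mu2\|z-x\|^2$ plus a constant. Since $\|z-x\|^2\le d$,
$$
|r_\mu(a+\mu x,z)-r_0(a,z)|\le\mu d/2 .
$$
Translating the input preserves privacy, so $\mathrm{Opt}$ changes by at most $\mu d/2$. The lower bound in step E holds for every function of the noisy input, so it transfers with the same additive term. Finally, (14) holds for every $\mu$. ∎
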